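# Sharp Sample Bounds for Inverse Multiagent Learning under Bounded Mismatch

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many histories of equilibrium play are needed to find an $\varepsilon$-inverse Nash equilibrium of a Markov game with $S$ states. This means reward parameters under which the unobserved policies that generated the histories form an $\varepsilon$-Nash equilibrium. We assume known transitions and linear rewards with at most $S^{1/4}$ parameters. We hold fixed the numbers of players and actions, the discount factor, and a bound on the distribution mismatch of all policies.

With one player, $O(1/\varepsilon^2)$ histories are known to suffice. With two or more, we show that the worst-case answer is
$$S^{1-\Theta(\sqrt\varepsilon)}\log S\ \ \text{ if }\ \log^{-2}S\ll\varepsilon\ll1,\qquad \Theta\Big(\frac{S}{\varepsilon^2\log^3S}\Big)\ \ \text{ if }\ S^{-1/4}\le\varepsilon\ll\log^{-2}S .$$
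The lower bound holds in zero-sum games with two actions per player, one unknown scalar, and perfect coverage. The upper bound holds in general-sum games and is attained in polynomial time.

## 1 Introduction

A **Markov game** models players who act repeatedly in a changing state. A **Nash equilibrium (NE)** is a profile of policies from which no player gains by deviating alone. Inverse game theory starts from the behavior and looks for the rewards: an **inverse NE** is a value of the reward parameters at which a given profile is an NE.

Goktas et al. (2024) cast the search for an inverse NE as a contest between a **stabilizer**, who proposes parameters, and a **destabilizer**, who proposes deviations. They give two kinds of guarantee for Markov games. When the equilibrium policies are available, their algorithm returns an $\varepsilon$-inverse NE. When only sampled **histories of play** are available, they fit a **simulacrum**, which consists of parameters and substitute policies. In that case they bound the sampling error of a loss function, using a number of histories that does not involve the number of states.

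A natural improvement would deliver the first guarantee from the second kind of data. For one player this is possible by feature matching (Abbeel & Ng, 2004). We determine how far it is possible for several players.

**Contributions.** Our bounds are expressed through a single rate. With $S$ states and $N$ histories, it is of order
$$\Big(\frac{\log(e+S\log S/N)}{\log S}\Big)^2\ \text{ for }N\le S\log S,\qquad \sqrt{\frac{S}{N\log^3S}}\ \text{ for }N\ge S\log S .$$

First, we show that no learner beats this rate, even in a zero-sum game whose states are independent and uniform (Theorem 1). For fixed $\varepsilon$, a lower bound of $S^{1-O(\sqrt\varepsilon)}$ histories also holds for deterministic, strict equilibria of common-payoff games (Theorem 2).

Second, we attain the rate in polynomial time, for $N\le S^{3/2}$ and under the assumptions in the abstract (Theorem 3 and Corollary 1). In particular, the error can tend to zero while almost all states are never observed. Our destabilizer replaces deviation probabilities by polynomial weights, which can be much larger than one.

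Third, we show that for small fixed $\varepsilon$, measuring the exploitability of a given parameter takes polynomially more histories than finding a good parameter (Proposition 1).

| Task | Small fixed $\varepsilon$ | $S^{-1/4}\le\varepsilon\ll\log^{-2}S$ |
|---|---|---|
| Find an $\varepsilon$-inverse NE, one player (known) | $O(\varepsilon^{-2})$ | $O(\varepsilon^{-2})$ |
| **Find an $\varepsilon$-inverse NE, several players** | $S^{1-\Theta(\sqrt\varepsilon)}$ | $\Theta(S/(\varepsilon^2\log^3S))$ |
| **Estimate exploitability within $\varepsilon$** | at least $S^{1-O(\varepsilon)}$ | $\Omega(S/(\varepsilon^2\log S))$ |

*Table 1: Worst-case numbers of histories under the assumptions in the abstract. Bold rows are proved here. Section 6.2 discusses earlier work and the origins of our tools.*

## 2 Preliminaries

**Notation.** We write $x^+=\max(x,0)$ and $L=\log S$. Logarithms are natural, norms are Euclidean, and $\Pi_\Theta$ is the projection onto $\Theta$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between uses, and "large" means larger than an absolute constant.

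**Mathematical Concepts.** For $\lambda>0$, define
$$\Lambda(\lambda)=\log(e+L/\lambda),\qquad \rho(\lambda)=\frac{\Lambda(\lambda)^2}{L^2\sqrt{1+\lambda/L}} .$$
The rate in the introduction is $\rho(N/S)$. The function $\rho$ is decreasing, and
$$\rho(\alpha\lambda)\le 4\rho(\lambda)/\alpha\qquad(0<\alpha\le1).\tag{1}$$
Indeed, $\Lambda(\alpha\lambda)\le\Lambda(\lambda)\log(e/\alpha)$, $1+\lambda/L\le(1+\alpha\lambda/L)/\alpha$, and $\sqrt\alpha\log^2(e/\alpha)\le4$.

**Dynamic Games.** A **game form** has $n$ players, $S$ states, and finite action sets $\mathcal A_i$. Put $A=\prod_i|\mathcal A_i|$ and $B=\sum_i|\mathcal A_i|$. It also has a transition kernel $p$, an initial distribution $\mu$ of full support, and a discount factor $\gamma\in(0,1)$.

The rewards are $r_i(s,a;\theta)=\langle f_i(s,a),\theta\rangle$. Here $\|f_i(s,a)\|\le1$, and $\theta$ lies in a compact convex subset $\Theta$ of the unit ball of $\mathbb R^d$. We say there is **one unknown scalar** if every reward has the form $r_0+r_1\theta$ with $\theta\in[-1,1]$ and $r_0^2+r_1^2\le1/2$. This is the case $\Theta=\{(1,\theta)/\sqrt2:|\theta|\le1\}$.

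Policies are stationary and may randomize, independently across players. A history starts at a state drawn from $\mu$, records states and realized actions, and ends after each period with probability $1-\gamma$. Payoffs and occupancies are normalized:
$$u_i(\pi;\theta)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E_\pi\, r_i(s_t,a_t;\theta),\qquad \mu^\pi(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\pi(s_t=s),$$
where expectations refer to the process without termination. The **mismatch coefficient** is $\kappa=\max_{\pi,s}\mu^\pi(s)/\mu(s)$. The **exploitability** of $\pi$ is
$$\varphi(\pi;\theta)=\sum_i\Big[\max_{\pi_i'}u_i(\pi_i',\pi_{-i};\theta)-u_i(\pi;\theta)\Big].$$

**Inverse Learning.** A profile $\pi^\dagger$ is **rationalizable** if $\varphi(\pi^\dagger;\theta^\dagger)=0$ for some $\theta^\dagger\in\Theta$. A **learner**, which may be randomized, knows the game form and receives $N\ge1$ independent histories from a rationalizable $\pi^\dagger$. Its output $\hat\theta\in\Theta$ is an **$\varepsilon$-inverse NE** if $\varphi(\pi^\dagger;\hat\theta)\le\varepsilon$. Our lower bounds use the regret of one player only, so all results also hold if the sum over players is replaced by a maximum.

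For a history $h$, let $f_i(h)$ be the feature vector of its last period. Period $t$ is last with probability $(1-\gamma)\gamma^t$, so $u_i(\pi;\theta)=\langle\mathbb E_\pi f_i(h),\theta\rangle$.

## 3 Limits of Inverse Multiagent Learning

We first recall why one player is easy. Let $\hat f$ be the sample mean of $f_1(h)$, and choose $\hat\theta$ to minimize $\max_\pi u_1(\pi;\theta)-\langle\hat f,\theta\rangle$. Then $\varphi(\pi^\dagger;\hat\theta)\le2\|\hat f-\mathbb E\hat f\|$, which has mean at most $2/\sqrt N$. With two players, the maximum itself depends on the opponent's unknown policy.

**The zero-sum game $\mathcal Z_S$.** Let $S$ be even. Half of the states carry the label $\sigma_s=1$, and the rest carry $\sigma_s=-1$. In every period the state is drawn afresh from the uniform distribution, so $\kappa=1$. Player 1 plays *in* or *out*, and player 2 plays $b\in\{-1,1\}$. Player 2 pays player 1 the amount $\sigma_s(b-\theta)/2$ if player 1 is in, and nothing otherwise.

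**Theorem 1.** *For every $\gamma\in(0,1)$, large even $S$, $N\ge1$, and learner for $\mathcal Z_S$, there is a rationalizable $\pi^\dagger$ such that, with probability at least $1/3$,*
$$\varphi(\pi^\dagger;\hat\theta)\ge c\,(1-\gamma)\,\rho(N/S).$$

In the proof, player 1 stays out, and $\theta^\dagger$ is the boundary between player 2's mean actions at the two kinds of state. The data reveal only the first $k\approx L/\Lambda$ moments of these means. The next lemma shows that $k$ moments cannot locate the edge of a distribution to relative precision better than about $1/k^2$, even when constant mass sits at the edge.

**Lemma 1.** *For every $k\ge1$ there are integer-valued random variables $U\in[-1,k^2]$ and $U'\in[0,k^2]$ that have the same first $k$ moments and satisfy $\mathbb P(U=-1)\ge1/7$.*

Player 2 is indifferent and randomizes in this construction. Neither feature is needed for the exponent. Call a deterministic NE **strict** if, at each state, every player whose action can affect rewards or transitions has a unique best reply.

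**Theorem 2.** *Let $k\ge3$, let $m=4k^2+3$, and let $R$ be large and even. There is a two-player common-payoff game form with $S=(m+1)R+1$ states, two actions per player, one unknown scalar, $\gamma=1/2$, and $\kappa\le3$ with the following property. For every learner using $N\le R^{1-1/(k+1)}$ histories, there is a deterministic $\pi^\dagger$, which is a strict NE at some $\theta^\dagger$, such that*
$$\mathbb P\big(\varphi(\pi^\dagger;\hat\theta)\ge1/(768m)\big)\ge1/3 .$$

For small fixed $\varepsilon$, taking $k=\Theta(\varepsilon^{-1/2})$ and $R\to\infty$ gives the lower bound $S^{1-O(\sqrt\varepsilon)}$.

## 4 Sublinear Inverse Multiagent Reinforcement Learning

In this section we match Theorem 1. We first turn the histories into independent samples of linear inequalities, and then design a destabilizer for those inequalities.

**Cells.** Give each triple $(s,i,b)$, with $b\in\mathcal A_i$, the weight $\mu(s)/B$. Split it into $\lceil S\mu(s)/B\rceil$ **cells** of equal weight. There are at most $2SB$ cells. Their weights satisfy $\omega_j\le1/S$ and $\sum_j\omega_j=1$.

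Let $\beta=\gamma(1-\gamma)/\kappa$. Draw $N'\sim\mathrm{Poi}(N/2)$ and use the first $N'$ histories. If $N'>N$, output any parameter. Independently send each history to at most one destination. A history starting at $s'$ goes to a cell $j$ of the triple $(s,i,b)$

- as a *direct history*, with probability $\beta\omega_j\mathbf 1\{s'=s\}/(2\mu(s'))$;
- as a *continuation labelled by the action profile $a$*, with probability $\beta\omega_j\,p(s'\mid s,a)/(2A\mu(s'))$.

Within each cell, pair direct histories with continuations in order of arrival. Consider a pair made of a direct history $h$, whose first action profile is $a^0$, and a continuation $h'$ with label $a$. It yields the sample
$$X=\frac{(1-\gamma)f_i\big(s,(b,a^0_{-i})\big)+\gamma A\,\mathbf 1\{a=(b,a^0_{-i})\}\,f_i(h')-f_i(h)}{A+1}.$$

**Lemma 2.** *The routing probabilities of each history sum to at most one. Suppose the supply of histories is unlimited. Then the cells are independent, and cell $j$ receives $M_j$ i.i.d. samples of norm at most one, whose law does not depend on $M_j$. Here $M_j$ is the minimum of two independent Poisson variables with mean $\lambda_j=\beta N\omega_j/4$. The mean $x_j$ of a sample satisfies $\langle x_j,\theta^\dagger\rangle\le0$, and for all $\theta\in\Theta$,*
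$$\varphi(\pi^\dagger;\theta)\le\frac{\kappa B(A+1)}{1-\gamma}\,\ell(\theta),\qquad\text{where }\ \ell(\theta)=\sum_j\omega_j\langle x_j,\theta\rangle^+ .$$

**Weights.** A best-responding destabilizer would give cell $j$ the weight $\mathbf 1\{g_j>0\}$, where $g_j=\langle x_j,\theta\rangle$. But $\theta^\dagger$ satisfies every inequality, so any weights $W_j\ge0$ give
$$\Big\langle\sum_j\omega_jW_jx_j,\ \theta-\theta^\dagger\Big\rangle\ge\sum_j\omega_jW_jg_j .$$
We therefore need only $W_j\ge0$ and a lower bound on $W_jg_j$. Overshooting $g_j^+$ does no harm. For odd $k$, let $T_k$ be the Chebyshev polynomial, and set
$$F_k(z)=\frac{T_k(1+z)-1}{k^2z}=\frac{2^{k-1}}{k^2}\prod_{l=1}^{k-1}(z+\zeta_l),\qquad\zeta_l=1-\cos\frac{2\pi l}{k}.$$
This is the normalized Fejér kernel in the variable $\arccos(1+z)$. It satisfies
$$F_k\ge0\text{ on }\mathbb R,\qquad F_k\ge1\text{ on }[0,\infty),\qquad zF_k(z)\ge-2/k^2\text{ on }[-2,0].\tag{2}$$
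The first property holds because $\zeta_l=\zeta_{k-l}$. The second holds because $F_k(0)=T_k'(1)/k^2=1$ and $\zeta_l\ge0$. The third holds because $|T_k|\le1$ on $[-1,1]$.

Fix a cell and drop its index. Let $\bar k=L/(50\Lambda(\lambda))$. If $\bar k<1$, set $Z(\theta)=0$ and let $Y$ be the first sample. Otherwise, let $k$ be the largest odd integer not exceeding $\bar k$. Given a batch size $q$ and a radius $\Delta$, let $Y,Y_1,\dots,Y_{k-1}$ be the means of the first $k$ batches of samples, and put
$$w(\theta)=\frac{2^{k-1}}{k^2}\prod_{l=1}^{k-1}\Big(\frac{\langle Y_l,\theta\rangle}{\Delta}+\zeta_l\Big).$$

- If $\lambda\le L$, take $q=\Delta=1$ and $Z(\theta)=w(\theta)\mathbf 1\{M\ge k\}/\mathbb P(M\ge k)$.
- If $\lambda>L$, take $q=\lfloor\lambda/(4k)\rfloor$ and $\Delta=\sqrt{8L/(kq)}$. Let $\hat g$ be the mean of $\langle X,\theta\rangle$ over the next $kq$ samples, and set
$$Z(\theta)=\Big(\mathbf 1\{\hat g>\Delta\}+w(\theta)\mathbf 1\{|\hat g|\le\Delta\}\Big)\frac{\mathbf 1\{M\ge2kq\}}{\mathbb P(M\ge2kq)} .$$

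For the analysis, extend the samples to an infinite i.i.d. sequence independent of $M$. Whenever a required sample is unobserved, $Z=0$, so the algorithm never uses it.

**Lemma 3.** *Let $S$ be large, $\|\theta\|\le1$, and $g=\langle x,\theta\rangle$. Then $Z=Z(\theta)$ is independent of $Y$, and*
$$\mathbb EZ\ge0,\qquad g\,\mathbb EZ\ge g^+-C\rho(\lambda)-S^{-2},\qquad\mathbb EZ^2\le S^{1/6}.$$

Let $\tau=\sqrt{S^{7/6}/(5dL)}$, and let $[\cdot]_\tau$ denote clipping to $[-\tau,\tau]$. The destabilizer answers $\theta$ with
$$v(\theta)=\sum_j\omega_j\,[Z_j(\theta)]_\tau\,Y^{(j)},$$
where $Y^{(j)}$ is the vector $Y$ of cell $j$.

> **Algorithm 1: Fejér-Weighted Inverse MARL**
>
> **Inputs:** the game form, $\kappa$, $N$ histories, any $\theta^{0}\in\Theta$
>
> 1. Route the histories to cells and form the samples.
> 2. For $t=0,\dots,S^4-1$:
>    - obtain $\bar\theta^{t}$ by rounding each coordinate of $\theta^{t}$ toward zero to a multiple of $S^{-3}$;
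>    - set $\theta^{t+1}=\Pi_\Theta[\theta^{t}-2S^{-3}v(\bar\theta^{t})]$.
> 3. Return the average $\hat\theta$ of $\theta^{0},\dots,\theta^{S^4-1}$.

**Theorem 3.** *Let $S$ be large. For every game form, rationalizable $\pi^\dagger$, and $N\ge1$, with probability at least $1-2/S$ the output of Algorithm 1 satisfies*
$$\varphi(\pi^\dagger;\hat\theta)\le\frac{C\kappa^2AB^2}{\gamma(1-\gamma)^2}\Big(\rho(N/S)+\sqrt d\,S^{-2/5}\Big).$$
*The number of elementary real operations and projections onto $\Theta$ is polynomial in $S,A,B,d$ and the total length of the histories.*

**Corollary 1.** *Fix $\gamma$, $A_0\ge4$, and $\kappa_0\ge1$. Consider all game forms with $S$ states, $A,B\le A_0$, $\kappa\le\kappa_0$, and $d\le S^{1/4}$. The following hold for large even $S$, with all constants depending only on $\gamma,A_0,\kappa_0$.*

*For $1\le N\le S^{3/2}$, the least exploitability that can be guaranteed with probability $3/4$ over this class is $\Theta(\rho(N/S))$. The least $N$ that guarantees an $\varepsilon$-inverse NE with probability $3/4$ is*
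$$S^{1-\Theta(\sqrt\varepsilon)}\log S\ \ \text{ if }C/L^2\le\varepsilon\le c,\qquad\Theta\big(S/(\varepsilon^2L^3)\big)\ \ \text{ if }S^{-1/4}\le\varepsilon\le c/L^2 .$$

**Remark 1.** Sharpness is claimed in $S$, $N$, and $\varepsilon$ only. We have not optimized the dependence on $\kappa$, $\gamma$, or the action sets, nor the very large threshold on $S$.

## 5 Simulacral Learning

A simulacrum includes a parameter, so Theorems 1 and 2 apply to every simulacral learner, even with faithful observations and unlimited computation. They do not contradict the state-free sample bound of Goktas et al. (2024, Section 5), which compares an empirical loss with its expectation. They show that this bound cannot be strengthened to say that the fitted parameter rationalizes the actual players.

After fitting a parameter, one may want to measure how well it rationalizes them. Overshooting is no longer harmless in this task, and the rate is worse. Let $\tilde\rho(\lambda)=\rho(\lambda)L/\Lambda(\lambda)$.

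**Proposition 1.** *Let $S$ be large and even. For every estimator of $\varphi(\pi^\dagger;0)$ from $N\ge1$ histories of $\mathcal Z_S$, there is a rationalizable $\pi^\dagger$ on which it errs by at least $c(1-\gamma)\tilde\rho(N/S)$ with probability at least $1/3$.*

For fixed $\gamma$, accuracy $\varepsilon$ therefore requires $S^{1-O(\varepsilon)}$ histories when $\varepsilon$ is small and fixed. It requires $\Omega(S/(\varepsilon^2\log S))$ histories when $\varepsilon\ll1/\log S$.

## 6 Appendix

### 6.1 Omitted Proofs

**Proof of Lemma 1.** Lagrange interpolation at $0^2,1^2,\dots,k^2$ gives $Q(-1)=\sum_{j=0}^ka_jQ(j^2)$ for every polynomial $Q$ of degree at most $k$, where
$$a_j=\prod_{i\ne j}\frac{-1-i^2}{j^2-i^2}.$$
We have $a_0=\prod_{i=1}^k(1+i^{-2})\le\sinh(\pi)/\pi$. For $j\ge1$, the identity $\prod_{i\ne j}|j^2-i^2|=(k-j)!\,(k+j)!/2$ gives
$$|a_j|=\frac{2a_0}{1+j^2}\cdot\frac{(k!)^2}{(k-j)!\,(k+j)!}\le\frac{2a_0}{1+j^2}.$$
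Since $\sum_{j\in\mathbb Z}(1+j^2)^{-1}=\pi\coth\pi$, it follows that $\sum_j|a_j|\le\cosh\pi<13$.

Consider the signed measure with mass $1$ at $-1$ and mass $-a_j$ at $j^2$. It annihilates polynomials of degree at most $k$. Its positive and negative parts therefore have the same total mass, which is less than $7$. Normalize them to obtain the laws of $U$ and $U'$. ∎

For the game $\mathcal Z_S$, set
$$\lambda=\frac{100N}{(1-\gamma)S},\qquad\Lambda=\Lambda(\lambda),\qquad k=\lceil8L/\Lambda\rceil,\qquad\Delta=(1+\lambda/L)^{-1/2}.\tag{3}$$
Since $\lambda\ge1/S$, we have $\Lambda\le2L$, and so $k\le10L/\Lambda$.

For $y\in[-1,1]^S$, let $\pi^y$ be the profile in which player 1 is always out and player 2 has mean action $y_s$ at state $s$. Player 2 has no regret, and actions do not affect transitions. Hence
$$\varphi(\pi^y;\theta)=\frac1{2S}\sum_s\big(\sigma_s(y_s-\theta)\big)^+.\tag{4}$$

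**Lemma 4.** *Let $S$ be large. Take two product priors on $y\in[-\Delta,\Delta]^S$ whose corresponding marginals have the same first $k$ moments. The two resulting laws of $N$ histories from $\pi^y$ are within total variation distance $1/6$.*

*Proof.* First suppose that we observe $\mathrm{Poi}(\lambda S)$ independent periods. The counts $n_\pm$ of player 2's two actions at each state are sufficient. Given $y$, they are independent Poisson variables with means $\lambda(1\pm y_s)/2$.

At one state, the likelihood ratio of mean action $z$ against mean action $0$ is $H_z=(1+z)^{n_+}(1-z)^{n_-}$. The Poisson generating function gives $\mathbb E_0[H_zH_{z'}]=e^{\lambda zz'}$. Let $m_j$ and $m_j'$ be the moments of the two marginals. By Cauchy–Schwarz and expansion of the exponential, the total variation distance at this state is at most
$$\frac12\Big(\sum_{j>k}\frac{\lambda^j(m_j-m_j')^2}{j!}\Big)^{1/2}\le\Big(\sum_{j>k}\Big(\frac{e\lambda\Delta^2}{k}\Big)^j\Big)^{1/2}.$$
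Using $1+L/\lambda\ge e^{\Lambda-1}$ and $\Lambda\le(2/e)e^{\Lambda/2}$, we get
$$\frac{e\lambda\Delta^2}{k}\le\frac{e\Lambda}{8(1+L/\lambda)}\le e^{-\Lambda/2}.$$
Since $\Lambda\ge1$ and $k\Lambda\ge8L$, the distance at one state is at most $2S^{-2}$. Over all states it is at most $2/S$.

The lengths of the $N$ histories are independent of their contents, and their contents are i.i.d. periods. We can thus simulate the histories from the Poisson sample whenever it is long enough. The total length exceeds $\lambda S/2$ with probability at most $0.02$, by Markov's inequality. The Poisson sample is shorter than $\lambda S/2$ with probability at most $4/(\lambda S)\le0.04$, by Chebyshev's inequality. The required distance is therefore at most $2/S+0.12\le1/6$. ∎

**Proof of Theorem 1.** Use (3), and let $\delta=\Delta/(2k^2+1)\ge\rho(\lambda)/300$. For $\chi\in\{-1,1\}$, define a prior as follows. Independently at each state, let $\xi_s$ have the law of $U$ if $\sigma_s=\chi$, and that of $U'$ otherwise. Set
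$$y_s=-\sigma_s\delta(2\xi_s+1)\in[-\Delta,\Delta].$$
At every state, $\sigma_s(y_s-\chi\delta)=-\delta(2\xi_s+1+\sigma_s\chi)\le0$. By (4), $\pi^y$ is an NE at $\theta^\dagger=\chi\delta$.

The two priors satisfy the hypothesis of Lemma 4. So for some $\chi$, the event $\chi\hat\theta\le0$ has probability at least $5/12$ under prior $\chi$.

Each of the $S/2$ states with $\sigma_s=\chi$ has $\xi_s=-1$ with probability at least $1/7$. For large $S$, with probability at least $11/12$ there are at least $S/16$ such states. When $\chi\hat\theta\le0$, each of them has $\sigma_s(y_s-\hat\theta)=\delta-\chi\hat\theta\ge\delta$.

Thus $\varphi(\pi^y;\hat\theta)\ge\delta/32$ with probability at least $1/3$ under the prior, and hence for some $y$ in its support. Finally, (1) gives $\rho(\lambda)\ge(1-\gamma)\rho(N/S)/400$. ∎

**Proof of Theorem 2.** There are $R$ markets, each with one entry state and $m$ coordination states. There is also one absorbing state, with reward zero. The distribution $\mu$ gives mass $1/3$ to each of these three kinds of state, uniformly within each kind.

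At an entry state only player 1's action matters. *Out* pays $\theta/8$ and leads to absorption. *In* pays zero and leads to a uniformly random coordination state of the same market. At a coordination state each player chooses a sign, and absorption follows. The reward is $b/4$ if both choose $b$, and $-1/2$ if they disagree.

For every $\pi$, the ratio $\mu^\pi/\mu$ is $1/2$ at entry states, at most $3/4$ at coordination states, and at most $3$ at the absorbing state. Hence $\kappa\le3$.

Label half of the markets $\sigma=1$ and let player 1 stay out of them. Label the others $\sigma=-1$ and let player 1 enter them. Under prior $\chi$, independently for each market, draw $\xi$ as $U$ if $\sigma=\chi$ and as $U'$ otherwise. Set $y=-\sigma(4\xi+3)/m$. Draw the market's $m$ common signs uniformly among sign vectors with mean $y$. Such vectors exist because $m$ and $my$ are odd and $|y|\le1$. Fix all irrelevant actions in the same way under both priors.

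Play at coordination states is strictly optimal. Switching the entry decision changes the normalized value of the entry state by $\sigma(y-\theta)/16$. At $\theta^\dagger=2\chi/m$, this equals
$$-\frac{4\xi+3+2\sigma\chi}{16m}<0.$$
The profile is therefore a strict NE at $\theta^\dagger$.

The visited states are independent of the signs, and their law does not depend on $\chi$. Each history reveals at most one sign. Given $y$, the probability that $t$ specified coordination states of a market show specified signs is hypergeometric. It is a polynomial in $y$ of degree at most $t$.

By Lemma 1, the data therefore have the same conditional law under both priors whenever no market is visited by more than $k$ histories. The complementary event has probability at most
$$R\binom N{k+1}R^{-(k+1)}\le\frac1{(k+1)!}\le\frac1{24}.$$

As in the proof of Theorem 1, for some $\chi$ the following has probability at least $1/3$: we have $\chi\hat\theta\le0$, and at least $R/16$ markets have $\xi=-1$. Switching the entry decision in those markets gains player 1 at least
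$$\frac R{16}\cdot\frac1{3R}\cdot\frac1{16m}=\frac1{768m}.$$
Averaging over the prior yields a fixed profile with the stated property. ∎

**Proof of Lemma 2.** The probabilities of routing a history as a direct history sum to $\beta/2\le1/2$. For continuations, apply the definition of $\kappa$ to the uniformly random profile and keep only period one:
$$\gamma(1-\gamma)\sum_s\mu(s)\frac1A\sum_ap(s'\mid s,a)\le\kappa\mu(s').$$
The continuation probabilities thus sum to at most $1/2$.

By Poisson thinning, all destinations receive independent Poisson streams. Cell $j$ receives $\mathrm{Poi}(\lambda_j)$ direct histories, each distributed as play from $s$. It also receives $\mathrm{Poi}(\lambda_j)$ continuations. Each has a uniform label $a$ and is distributed as play from a state drawn from $p(\cdot\mid s,a)$. This gives the distributional claims. The numerator of $X$ has norm at most $(1-\gamma)+\gamma A+1\le A+1$.

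Let $V_i(s;\theta)$ be the normalized value of $\pi^\dagger$ from $s$. Taking expectations gives $(A+1)\langle x_j,\theta\rangle=G_i(s,b;\theta)$, where
$$G_i(s,b;\theta)=\mathbb E_{a_{-i}\sim\pi^\dagger_{-i}(s)}\Big[(1-\gamma)r_i(s,(b,a_{-i});\theta)+\gamma\sum_{s'}p(s'\mid s,(b,a_{-i}))V_i(s';\theta)\Big]-V_i(s;\theta).$$
At $\theta^\dagger$, the policy $\pi_i^\dagger$ is a best response from an initial distribution of full support. It is thus optimal from every state, so $G_i(s,b;\theta^\dagger)\le0$.

For $\pi'=(\pi_i',\pi^\dagger_{-i})$, the performance difference identity (Kakade & Langford, 2002) reads
$$u_i(\pi';\theta)-u_i(\pi^\dagger;\theta)=\frac1{1-\gamma}\sum_{s,b}\mu^{\pi'}(s)\,\pi_i'(b\mid s)\,G_i(s,b;\theta).$$
The right side is at most $\frac{\kappa}{1-\gamma}\sum_{s,b}\mu(s)G_i(s,b;\theta)^+$. Summing over players gives the bound on $\varphi$. ∎

**Proof of Lemma 3.** The variable $Z$ does not use the batch that defines $Y$, so the two are independent.

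If $\bar k<1$, then $\lambda\le L$ because $S$ is large. In this case $g^+\le1\le\bar k^{-2}\le C\rho(\lambda)$, and all claims hold for $Z=0$.

Otherwise $\bar k/3\le k\le L/50$, so $100^k\le S^{1/10}$. Put $z=g/\Delta$. In both cases of the construction $q\Delta^2\ge1$, so $\langle Y_l,\theta\rangle/\Delta$ has variance at most one. Independence of the batches gives
$$\mathbb Ew=F_k(z),\qquad\mathbb Ew^2\le4^k\big((|z|+2)^2+1\big)^k\le(2|z|+6)^{2k}.\tag{5}$$

*Case $\lambda\le L$.* Here $z=g\in[-1,1]$ and $\mathbb EZ=F_k(g)$. By (2), $\mathbb EZ\ge0$ and
$$g\,\mathbb EZ\ge g^+-2/k^2\ge g^+-C\rho(\lambda).$$
Splitting each of the two Poisson variables into $k$ independent parts shows that
$$\mathbb P(M\ge k)\ge(1-e^{-\lambda/k})^{2k}\ge(1+k/\lambda)^{-2k}\ge e^{-2k\Lambda(\lambda)}\ge S^{-1/25}.$$
Hence $\mathbb EZ^2\le S^{1/10+1/25}\le S^{1/6}$.

*Case $\lambda>L$.* Here $\lambda/8\le kq\le\lambda/4$ and $k\ge L/200$. It follows that $\Delta/k^2\le C\rho(\lambda)$. Chebyshev's inequality gives $\mathbb P(M\ge2kq)\ge(1-4/\lambda)^2\ge1/4$. Hoeffding's inequality gives
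$$\mathbb P\big(\pm(\hat g-g)\ge\alpha\Delta\big)\le S^{-4\alpha^2}\qquad(\alpha\ge0).\tag{6}$$

Let $P_0=\mathbb P(|\hat g|\le\Delta)$. If $|z|\le2$, then $\mathbb Ew^2\le S^{1/10}$ by (5). If $|z|>2$, then $P_0\le S^{-z^2}$ by (6), and
$$\mathbb Ew^2\le100^k(z^2/4)^k\le S^{1/10+z^2/200}.$$
For such $z$ we therefore have $P_0\mathbb Ew^2\le S^{-3}$ and $P_0F_k(z)\le P_0(1+\mathbb Ew^2)\le2S^{-3}$. For every $z$, we conclude that $\mathbb EZ^2\le4(1+S^{1/10})\le S^{1/6}$.

Finally, $\mathbb EZ=\mathbb P(\hat g>\Delta)+P_0F_k(z)\ge0$. Using (2), (6), and $|g|\le1$:

- if $z\ge0$, then $\mathbb EZ\ge\mathbb P(\hat g\ge-\Delta)\ge1-S^{-4}$;
- if $-2\le z<0$, then $g\,\mathbb EZ\ge-S^{-4}-2\Delta/k^2$;
- if $z<-2$, then $g\,\mathbb EZ\ge-S^{-4}-2S^{-3}$.

Each case gives the required lower bound on $g\,\mathbb EZ$. ∎

**Proof of Theorem 3.** The operation count is immediate from the construction. We always have $\varphi\le2B$, so the error bound is trivial if $d>S$. It is also trivial if $N<\sqrt S$, since then $\rho(N/S)\ge1/6$. Assume that neither holds.

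The event $N'>N$ has probability at most $e^{-N/6}\le1/S$. At this cost we may analyze the algorithm with an unlimited supply of histories.

By (1) with $\alpha=\beta S\omega_j/4\le1$, each cell has $\omega_j\rho(\lambda_j)\le16\rho(N/S)/(\beta S)$. Therefore
$$E:=\sum_j\omega_j\rho(\lambda_j)\le32B\rho(N/S)/\beta.\tag{7}$$

Fix $\theta$ in the unit ball. Clipping changes $\mathbb EZ_j$ by at most $\mathbb EZ_j^2/\tau$. By Lemma 3 and the inequalities $\langle x_j,\theta^\dagger\rangle\le0$,
$$\begin{aligned}\mathbb E\langle v(\theta),\theta-\theta^\dagger\rangle&\ge\sum_j\omega_j\,\mathbb EZ_j\,\langle x_j,\theta-\theta^\dagger\rangle-\frac{2S^{1/6}}\tau\\&\ge\ell(\theta)-CE-S^{-2}-\frac{2S^{1/6}}\tau .\end{aligned}$$

The random variable $\langle v(\theta),\theta-\theta^\dagger\rangle$ is a sum of independent terms, one for each cell. Each has absolute value at most $2\tau/S$, and their total variance is at most $4S^{1/6}\sum_j\omega_j^2\le4S^{-5/6}$. Let $D=5dL$. By Bernstein's inequality, except with probability $e^{-D}$, the sum falls below its mean by at most
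$$C\big(\sqrt D\,S^{-5/12}+\tau D/S\big).$$
Our choice of $\tau$ makes both $\tau D/S$ and $S^{1/6}/\tau$ equal to $\sqrt D\,S^{-5/12}$, which is at most $C\sqrt d\,S^{-2/5}$.

The grid $S^{-3}\mathbb Z^d$ has at most $S^{4d}$ points in the unit ball. By a union bound, with probability at least $1-1/S$, all of them satisfy
$$\ell(\theta)\le\langle v(\theta),\theta-\theta^\dagger\rangle+CE+C\sqrt d\,S^{-2/5}.\tag{8}$$
On this event, (8) holds at every $\bar\theta^t$, although these points depend on the data.

We finish with the online gradient descent argument (Zinkevich, 2003). Put $\eta=2S^{-3}$ and $v^t=v(\bar\theta^t)$, and note that $\|v^t\|\le\tau\le S$. Projection is nonexpansive, so
$$2\eta\langle v^t,\theta^t-\theta^\dagger\rangle\le\|\theta^t-\theta^\dagger\|^2-\|\theta^{t+1}-\theta^\dagger\|^2+\eta^2S^2 .$$
Summing over the $S^4$ steps, the average of $\langle v^t,\theta^t-\theta^\dagger\rangle$ is at most $2/S$.

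Rounding moves each iterate by at most $\sqrt d\,S^{-3}\le S^{-2}$, and $\ell$ is convex and $1$-Lipschitz. Averaging (8) therefore gives $\ell(\hat\theta)\le CE+C\sqrt d\,S^{-2/5}+4/S$. Combining this with (7) and Lemma 2 proves the theorem. ∎

**Proof of Corollary 1.** The class contains $\mathcal Z_S$, and within the class $\sqrt d\,S^{-2/5}\le S^{-11/40}$. For $N\le S^{3/2}$ we have $\rho(N/S)\ge cS^{-1/4}L^{-3/2}$, which dominates this term. Theorems 1 and 3 give the first claim.

In both ranges of $\varepsilon$, the term $S^{-11/40}$ is $o(\varepsilon)$, so it remains to invert $\rho$. At $N=SL\,e^{-\alpha\sqrt\varepsilon L}$ with $\alpha\sqrt\varepsilon L\ge1$, we have $\rho(N/S)=\Theta(\alpha^2\varepsilon)$. At $N=\alpha S/(\varepsilon^2L^3)\ge SL$, we have $\rho(N/S)=\Theta(\varepsilon/\sqrt\alpha)$. In each case, take $\alpha$ to be a sufficiently small and a sufficiently large constant, and use Theorems 1 and 3 together with the monotonicity of $\rho$. ∎

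**Proof of Proposition 1.** Use (3). We need Lemma 1 of Cai & Low (2011), combined with Bernstein's lower bound on polynomial approximation of $|z|$. Together they give two symmetric laws on $[-1,1]$ whose first $2k$ moments agree and whose values of $\mathbb E|z|$ differ by at least $c/k$.

At states with $\sigma_s=1$, set $y_s=\Delta z_s$, with the $z_s$ drawn independently from one of these laws. At the other states, set $y_s=\Delta$. By (4), every resulting profile is an NE at $\theta^\dagger=\Delta$.

Under either prior, $\varphi(\pi^y;0)$ has mean $\Delta\,\mathbb E|z|/8$ and standard deviation at most $\Delta/\sqrt S$. The two means differ by some $\Gamma\ge c\Delta/k$. Since $k\le10L$, for large $S$ the exploitability is within $\Gamma/4$ of its mean with probability at least $11/12$.

By Lemma 4, under one of the priors the estimate falls on the wrong side of the midpoint of the two means with probability at least $5/12$. Its error is then at least $\Gamma/4\ge c\tilde\rho(\lambda)$ with probability at least $1/3$, and the same holds for some fixed $y$. The proof of (1) applies to $\tilde\rho$, so $\tilde\rho(\lambda)\ge(1-\gamma)\tilde\rho(N/S)/400$. ∎

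### 6.2 Related Work

**Inverse Game Theory.** The objective and the stabilizer–destabilizer scheme come from Goktas et al. (2024), the closest work to ours. Barbara et al. (2026) obtain minimax rates for estimating the entire set of feasible payoffs of a bimatrix game. Babichenko et al. (2013) test equilibrium from sampled play in normal-form games. Neither of the last two has a state space.

**Inverse Reinforcement Learning.** Metelli et al. (2023) and Zhao et al. (2023) prove single-agent lower bounds that grow with $S$. They have unknown transitions and ask for a whole family of feasible rewards. We ask for one parameter under known transitions, a task whose single-agent cost does not depend on $S$.

**Multiagent Inverse Reinforcement Learning.** Freihaut & Ramponi (2024) and Liao et al. (2026) estimate feasible reward sets under entropy regularization. Bergerault et al. (2026b) study active reward learning in Stackelberg games. In multiagent imitation, where the output is a policy, known obstructions involve poor coverage of the states that deviations reach (Freihaut et al., 2025; Bergerault et al., 2026a). Theorem 1 has perfect coverage. We know of no earlier matching bounds for finding an inverse NE from a number of histories sublinear in $S$.

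**Econometrics.** Otsu et al. (2021) allow different markets to play different equilibria and treat market behavior as latent. The game in Theorem 2 has this structure.

**Polynomial Methods.** Pairing moment-matching priors with polynomial estimators is an established method (Lepski et al., 1999; Cai & Low, 2011; Jiao et al., 2015; Wu & Yang, 2016). Our Poissonization and preliminary estimate $\hat g$ follow that literature. The collision argument in Theorem 2 is in the style of Raskhodnikova et al. (2009). Moment matching also gives lower bounds for testing positivity (Juditsky & Nemirovski, 2002; Blanchard et al., 2017) and for tolerant testing (Kania et al., 2025).

The square root in our exponent comes from the endpoint behavior of Chebyshev polynomials, as does the approximate degree of OR (Nisan & Szegedy, 1994). Lemma 1 adapts Špalek's (2008) idea of supporting a dual polynomial on the perfect squares and one further point.
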